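\documentclass[3p,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PR}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\DeclareMathOperator{\var}{var}

\begin{document}

\begin{frontmatter}

\title{A short proof of the sharp bounds on the variance of U-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\citet{NZL2026} proved sharp variance bounds for U-statistics of arbitrary rank and determined exactly when their constants improve on those of \citet{Hoeffding1948}. We give a shorter proof of their whole theorem, with all its equality cases, starting from the definitions. The main observation is that Hoeffding's constant is the probability of a union of events, each of which has the sharp constant as its probability. The two comparisons between the constants are then the monotonicity of probability and the union bound. The argument also gives variance bounds for incomplete U-statistics with a fixed design.
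\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Consider an i.i.d.\ sample $X_1,\dots,X_n$ from a measurable space $(M,\mathcal M)$, and a symmetric measurable kernel $h\colon M^m\to\R$ such that $h(X_1,\dots,X_m)$ has mean $\theta$ and a finite, positive variance. Write $[k]\equiv\{1,\dots,k\}$, and $x_A\equiv(x_i)_{i\in A}$ for a set $A$ of indices, taken in increasing order. The U-statistic of \citet{Hoeffding1948} is
\begin{equation}\label{U_def}
U_n\equiv\binom{n}{m}^{-1}\sum_{s\subseteq[n],\ |s|=m}h(X_s).
\end{equation}

Two families of functions govern its variance. For $c\in[m]$, put
\begin{equation}\label{Psi_g_def}
\Psi_c(x_{[c]})\equiv\E[h(x_1,\dots,x_c,X_{c+1},\dots,X_m)]-\theta,
\qquad
g_c(x_{[c]})\equiv\Psi_c(x_{[c]})-\sum_{\emptyset\ne A\subsetneq[c]}g_{|A|}(x_A).
\end{equation}
These are square integrable by Jensen's inequality, and we set
\[
\zeta_c\equiv\E[\Psi_c(X_{[c]})^2],\qquad \delta_c\equiv\E[g_c(X_{[c]})^2].
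\]
In particular, $\zeta_m$ is the variance of the kernel. For $d\in[m]$, the kernel has \emph{rank at least $d$} if $\zeta_c=0$ for all $1\le c<d$.

\citet{NZL2026} recently found the best constants in the bounds on $\var[U_n]$ by multiples of $\zeta_d$ and $\zeta_m$. The purpose of this note is to simplify the proof of their theorem.

\section{Main results}\label{sec:main}

For a kernel of rank at least $d$, the classical estimate \citep[Theorem 5.2]{Hoeffding1948} is
\begin{equation}\label{hoeff}
\frac{m}{d}K_{n,m}(d)\,\zeta_d\le\var[U_n]\le K_{n,m}(d)\,\zeta_m,
\qquad
K_{n,m}(d)\equiv\binom{n}{m}^{-1}\sum_{c=d}^{m}\binom{m-1}{c-1}\binom{n-m}{m-c},
\end{equation}
where $\binom{a}{b}=0$ for $b>a$. The following improvement is Theorem 1 of \citet{NZL2026}. We prove it in \ref{sec:pf_main}, without using \eqref{hoeff} or any other result on U-statistics.

\begin{theorem}[Nikoo, Zhang and Leung]\label{thm:sharp}
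Let $1\le d\le m<n$, and let $h$ have rank at least $d$. Then
\begin{equation}\label{sharp}
\binom{m}{d}B_{n,m}(d)\,\zeta_d\le\var[U_n]\le B_{n,m}(d)\,\zeta_m,
\qquad
B_{n,m}(d)\equiv\binom{m}{d}\Big/\binom{n}{d}.
\end{equation}
In addition:
\begin{enumerate}
\item[(i)] The constants satisfy
\begin{equation}\label{compare}
\frac{m}{d}K_{n,m}(d)\le\binom{m}{d}B_{n,m}(d)
\quad\text{and}\quad
B_{n,m}(d)\le K_{n,m}(d).
\end{equation}
Both comparisons are equalities if $d\in\{1,m\}$, and both are strict otherwise.
\item[(ii)] Both bounds in \eqref{sharp} are equalities if $\delta_{d+1}=\dots=\delta_m=0$, and both are strict otherwise.
\end{enumerate}
\end{theorem}

The proof uses a single object: a uniformly random $m$-element subset $S$ of $[n]$. The sharp constant $B_{n,m}(d)$ is the probability that $S$ contains a given set of size $d$. Our main observation is that
\begin{equation}\label{union}
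K_{n,m}(d)=\PR\Big(\bigcup_{D\in\mathcal D}\{D\subseteq S\}\Big),
\qquad
\mathcal D\equiv\{D\subseteq[m]:\ 1\in D,\ |D|=d\}.
\end{equation}
Property (i) therefore says that the probability of a union is at least that of one of its events, and at most the sum over all of them. The exceptional values $d=1$ and $d=m$ are those for which there is only one event.

The only earlier proof of the full theorem that we know is in \citet[Appendix A]{NZL2026}, and most of it is devoted to property (i). There, a quoted formula for the binomial moments of the hypergeometric distribution is used to compare the constants as expectations. The integrands are compared twice, with a separate equality analysis each time. Their hypergeometric variable has the law of $|S\cap[m]|$. Keeping the set $S$ itself, rather than this count, lets us replace all of that by \eqref{union}.

For \eqref{sharp} and property (ii), the original proof quotes the exact formulas for $\var[U_n]$ and $\zeta_c$ in terms of the $\delta_j$, and compares them term by term. We keep the termwise comparison and claim no novelty for it. \citet{NZL2026} trace it to \citet{Peng2022}, and a related comparison for $d=2$ appears in \citet[Lemma 5.1]{Johnson2019}. We avoid quoting the exact formulas by expanding $h(X_s)$ in its orthogonal components and averaging over $s$, so that all the coefficients are inclusion probabilities for $S$. The expansion is that of \citet{Hoeffding1961}, indexed by subsets as in \citet{EfronStein1981}. Counting the sets that contain a given component is the idea behind the variance drop lemma of \citet[Lemma 2]{MadimanBarron2007}, which covers the upper bound for $d=1$. \citet{GaliczaPete2020} use inclusion probabilities in a similar way.

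\section{Application to incomplete U-statistics with a fixed design}\label{sec:design}

Fix a nonempty family $\mathcal F$ of $m$-element subsets of $[n]$, and define
\[
U_{\mathcal F}\equiv\frac{1}{|\mathcal F|}\sum_{s\in\mathcal F}h(X_s),
\qquad
q_A\equiv\frac{|\{s\in\mathcal F:A\subseteq s\}|}{|\mathcal F|}.
\]
Drawing $S$ from $\mathcal F$ in our proof gives the following bounds; see \ref{sec:pf_cor}.

\begin{corollary}[Variance bounds for a fixed design]\label{cor:design}
If $h$ has rank at least $d$, then
\[
\zeta_d\sum_{D\subseteq[n],\ |D|=d}q_D^2\ \le\ \var[U_{\mathcal F}]\ \le\ \zeta_m\max_{D\subseteq[n],\ |D|=d}q_D .
\]
In particular, if all $d$-element subsets of $[n]$ lie in equally many members of $\mathcal F$, then \eqref{sharp} holds with $U_{\mathcal F}$ in place of $U_n$.
\end{corollary}

The variance formula behind this corollary is classical in the design of incomplete U-statistics \citep{Lee1982}. For $d=1$, the upper bound is a special case of \citet[Lemma 2]{MadimanBarron2007}.

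\section*{Declaration on the use of generative AI}

This note was written by Claude, an AI system made by Anthropic.

\appendix

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:pf_main}

Abbreviate $B\equiv B_{n,m}(d)$ and $K\equiv K_{n,m}(d)$. Throughout, $A$ and $C$ range over the subsets of $[n]$ of size at most $m$. Let $S$ be a uniformly random $m$-element subset of $[n]$, and let $p_A\equiv\PR(A\subseteq S)$. Since $S$ always contains $\binom{m}{j}$ of the $\binom{n}{j}$ sets of size $j$, symmetry gives $p_A=\binom{m}{j}/\binom{n}{j}=\prod_{i=0}^{j-1}\frac{m-i}{n-i}$ for $|A|=j$. Each factor lies in $(0,1)$, so
\begin{equation}\label{p_facts}
p_A=B\ \text{ if }|A|=d,\qquad 0<p_A<B\ \text{ if }|A|>d.
\end{equation}

\medskip\noindent\emph{The expansion.}
Put $\Psi_A\equiv\Psi_{|A|}(X_A)$ and $g_A\equiv g_{|A|}(X_A)$, with $\Psi_\emptyset=g_\emptyset=0$. Then \eqref{Psi_g_def} reads $\Psi_A=\sum_{C\subseteq A}g_C$. Let $\E_i$ denote integration over $X_i$ alone. For $i\in A$, Fubini's theorem gives
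\[
\sum_{C:\ i\in C\subseteq A}\E_i[g_C]=\E_i[\Psi_A-\Psi_{A\setminus\{i\}}]=0,
\]
so $\E_i[g_A]=0$ by induction on $|A|$. The $g_A$ are therefore pairwise orthogonal: given two distinct sets, integrate first over an index that lies in only one of them.

For each value $s$ of $S$ we have $h(X_s)-\theta=\sum_{A\subseteq s}g_A$, and hence $\zeta_m=\sum_{\emptyset\ne A\subseteq s}\delta_{|A|}$. Average both identities over $s$. The first becomes $U_n-\theta=\sum_A p_Ag_A$, and so
\begin{equation}\label{two_sums}
\var[U_n]=\sum_{A\ne\emptyset}p_A^2\,\delta_{|A|},
\qquad
\zeta_m=\sum_{A\ne\emptyset}p_A\,\delta_{|A|}.
\end{equation}

\medskip\noindent\emph{The bounds and property (ii).}
By the rank assumption, $\Psi_A=0$ almost surely for $|A|<d$. Thus \eqref{Psi_g_def} gives $\delta_c=0$ for $c<d$, and $\delta_d=\zeta_d$. The sets of size $d$ contribute $\binom{n}{d}B^2\zeta_d=\binom{m}{d}B\zeta_d$ to $\var[U_n]$, so \eqref{two_sums} yields
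\[
\var[U_n]-\binom{m}{d}B\zeta_d=\sum_{|A|>d}p_A^2\,\delta_{|A|},
\qquad
B\zeta_m-\var[U_n]=\sum_{|A|>d}p_A(B-p_A)\,\delta_{|A|}.
\]
All the coefficients on the right are positive by \eqref{p_facts}. This proves \eqref{sharp} and (ii).

\medskip\noindent\emph{Property (i).}
Exactly $\binom{m-1}{c-1}\binom{n-m}{m-c}$ values of $S$ contain $1$ and meet $[m]$ in $c$ points. Hence $K=\PR(1\in S,\ |S\cap[m]|\ge d)$, which is \eqref{union}. That union consists of $\binom{m-1}{d-1}$ events, each of probability $B$, so
\begin{equation}\label{sandwich}
B\le K\le\binom{m-1}{d-1}B.
\end{equation}
As $\frac{m}{d}\binom{m-1}{d-1}=\binom{m}{d}$, this is \eqref{compare}. If $d\in\{1,m\}$, there is only one event, and equality holds throughout. If $1<d<m$, there are at least two events and they all occur when $S=[m]$, so the right inequality in \eqref{sandwich} is strict. The left one is also strict, because the outcome $S=[m+1]\setminus\{d\}$ belongs to the union but not to its member $\{[d]\subseteq S\}$. \qed

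\section{Proof of Corollary~\ref{cor:design}}\label{sec:pf_cor}

The derivation of \eqref{two_sums} did not use the law of $S$. Taking $S$ uniform on $\mathcal F$ gives
\[
\var[U_{\mathcal F}]=\sum_{|A|\ge d}q_A^2\,\delta_{|A|},
\qquad
\zeta_m=\sum_{|A|\ge d}q_A\,\delta_{|A|}.
\]
For the lower bound, keep only the terms with $|A|=d$. For the upper bound, note that each $A$ in these sums has a subset $D$ of size $d$, and that $q_A\le q_D$. Finally, $\sum_{|D|=d}q_D=\binom{m}{d}$, so if the $q_D$ are all equal, their common value is $B_{n,m}(d)$. \qed

\end{document}
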